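# A Short Proof of the Sharp Residual Bound for Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The return of an untested policy can be predicted from the advantage function and visitation measure of a reference policy. The main theorem of Kallel et al. (2024) bounds the error of this prediction for deterministic policies in Lipschitz Markov Decision Processes (MDPs). Its proof controls the Wasserstein distance between two visitation measures. We give a short, self-contained proof that avoids this distance: applying the performance difference lemma in both directions makes the immediate rewards cancel. The published constant turns out to be too small for some parameters, so the theorem is false as printed. Our argument gives the smallest valid constant under the same hypotheses. It therefore proves the published inequality for every choice of parameters for which it is true, and corrects it for all others.

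## 1 Introduction

Many policy search methods evaluate a candidate policy on the states visited by the current one (Kakade & Langford, 2002; Schulman et al., 2015). The resulting error is called the *residual*. Augmented Bayesian Search (Kallel et al., 2024) uses this prediction as the mean of a Gaussian process. The choice is justified by their Theorem 3.3, which bounds the residual by a constant times the distance between the two policies.

Their proof has four parts. It lifts the Lipschitz assumptions from states to distributions, imports a perturbation theorem for visitation measures, imports the Lipschitz continuity of the action-value function, and differentiates the advantage. The residual is then bounded by Kantorovich–Rubinstein duality.

In this paper, we replace that argument by one geometric series and one identity. The proof, in Appendix A.1, uses no derivatives, no duality theorem and no external result on MDPs.

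The statement needs a correction, because the printed constant fails on a one-dimensional example (Section 4.1). We keep the hypotheses and the form of the inequality, and obtain a constant that is optimal for every choice of the discount factor and the Lipschitz constants (Section 4.2). The optimality argument only certifies that no strength has been lost. The proof of the bound does not depend on it.

## 2 Preliminaries

### 2.1 Reinforcement learning

Let $\mathcal S\subset\mathbb R^m$ be a bounded state space and $\mathcal A\subseteq\mathbb R^d$ an action space. The MDP has transition kernel $p(\cdot|s,a)$, reward $r$, initial distribution $\iota$ and discount factor $\gamma\in[0,1)$. Transitions may be random or deterministic. We write $\langle\mu,h\rangle\triangleq\int h\,d\mu$.

For a deterministic policy $\pi:\mathcal S\to\mathcal A$, set $r_\pi(s)\triangleq r(s,\pi(s))$ and $P_\pi h(s)\triangleq\langle p(\cdot|s,\pi(s)),h\rangle$. The value function, visitation measure and return are

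$$
V^\pi\triangleq\sum_{t\ge0}\gamma^tP_\pi^tr_\pi,\qquad d^\pi\triangleq\sum_{t\ge0}\gamma^t\,\iota P_\pi^t,\qquad J(\pi)\triangleq\langle d^\pi,r_\pi\rangle=\langle\iota,V^\pi\rangle .
$$

As in Kallel et al. (2024), $d^\pi$ is unnormalized, with mass $1/(1-\gamma)$. Under the assumptions below, $r_\pi$ is Lipschitz on a bounded set. It is therefore bounded, and the series converge. The action-value and advantage functions are

$$
Q^\pi(s,a)\triangleq r(s,a)+\gamma\langle p(\cdot|s,a),V^\pi\rangle,\qquad A^\pi(s,a)\triangleq Q^\pi(s,a)-Q^\pi(s,\pi(s)).
$$

### 2.2 The performance difference lemma

The definitions give $A^\pi(\cdot,\pi'(\cdot))=r_{\pi'}-(I-\gamma P_{\pi'})V^\pi$ and $d^{\pi'}(I-\gamma P_{\pi'})=\iota$. Integrating the first equality against $d^{\pi'}$ yields the lemma of Kakade & Langford (2002):

$$
J(\pi')-J(\pi)=\langle d^{\pi'},A^\pi(\cdot,\pi'(\cdot))\rangle. \tag{1}
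$$

## 3 Bounding the Residual

Fix a reference policy $\pi_\theta$ and a candidate $\pi_x$. By Equation (1),

$$
J(\pi_x)=J(\pi_\theta)+\langle d^{\pi_\theta},A^{\pi_\theta}(\cdot,\pi_x(\cdot))\rangle+\mathcal R,
\qquad
\mathcal R\triangleq\langle d^{\pi_x}-d^{\pi_\theta},A^{\pi_\theta}(\cdot,\pi_x(\cdot))\rangle. \tag{2}
$$

We bound the residual $\mathcal R$ under the assumptions of Kallel et al. (2024). Norms are Euclidean, and $W$ is the Wasserstein-2 distance.

**Assumption 3.1.** *For all states $s,s'$ and actions $a,a'$,*

- $|r(s,a)-r(s',a')|\le L_r(\|s-s'\|+\|a-a'\|)$,
- $W(p(\cdot|s,a),p(\cdot|s',a'))\le L_p(\|s-s'\|+\|a-a'\|)$.

**Assumption 3.2.** *Both $\pi_\theta$ and $\pi_x$ are $L_\pi$-Lipschitz maps from $\mathcal S$ to $\mathcal A$.*

Throughout, we write

$$
\lambda\triangleq L_p(1+L_\pi),\qquad \varepsilon\triangleq\sup_s\|\pi_x(s)-\pi_\theta(s)\|.
$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, if $\gamma\lambda<1$, then*

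$$
|\mathcal R|\le C_\star\,\varepsilon,\qquad\text{where}\quad C_\star\triangleq\frac{2\gamma L_r\min\{1,\lambda\}}{(1-\gamma)(1-\gamma\lambda)}. \tag{3}
$$

The idea is that the residual can be read in two ways. By definition, it is one function integrated against a difference of two measures, and the initial distribution cancels from that difference. After exchanging the policies in Equation (1), it is also a difference of two functions integrated against one measure, and now the immediate rewards cancel. These two readings give the two terms of the minimum.

For linear policies $\pi_x(s)=xs$, the theorem gives $|\mathcal R|\le C_\star\|x-\theta\|\sup_s\|s\|$. This is the form used to motivate the mean function of Augmented Bayesian Search.

## 4 Comparison with the Published Bound

Kallel et al. (2024) state the inequality $|\mathcal R|\le C\varepsilon$ under the same hypotheses, with

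$$
C\triangleq\frac{2\gamma L_\pi L_r(1+L_\pi)}{(1-\gamma\lambda)^2}.
$$

### 4.1 A Counterexample to the Printed Constant

Take $\mathcal S=\mathcal A=[0,1]$ and $r(s,a)=sa$. Let $\iota$ be uniform, and let $p(\cdot|s,a)$ be uniform on $[a/2,(a+1)/2]$. Assumption 3.1 holds with $L_r=1$ and $L_p=1/2$.

Choose $\pi_\theta\equiv0$ and $\pi_x\equiv1$, so that $\varepsilon=1$. Then $V^{\pi_\theta}=0$ and $A^{\pi_\theta}(s,1)=s$. At each time $t\ge1$, the mean state is $3/4$ under $\pi_x$ and $1/4$ under $\pi_\theta$. Hence

$$
\mathcal R=\frac{\gamma}{2(1-\gamma)}.
$$

With $L_\pi=0$, the printed constant is zero. The failure also occurs for positive $L_\pi$: with $L_\pi=1/2$ and $\gamma=0.99$, we have $C<24$ and $\mathcal R=49.5$.

Two steps of the original proof explain the discrepancy. Its Appendix C.2 uses $L_\pi$ for the sensitivity of the transitions to the action, where the assumptions give $L_p$. Its Appendix C.3 applies an estimate for normalized visitation measures to unnormalized ones. The example shows that correcting only one of these steps is not enough. Correcting both gives

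$$
C_{\mathrm{rep}}\triangleq\frac{2\gamma L_pL_r(1+L_\pi)}{(1-\gamma)(1-\gamma\lambda)^2}.
$$

Theorem 3.3 always implies this repaired statement, since

$$
C_\star=\frac{1-\gamma\lambda}{\max\{1,\lambda\}}\,C_{\mathrm{rep}}\le C_{\mathrm{rep}}.
$$

### 4.2 Optimality of the Constant

**Theorem 4.1.** *Fix $\gamma,L_r,L_p,L_\pi$ with $\gamma\lambda<1$. The supremum of $|\mathcal R|/\varepsilon$, over all MDPs and distinct policies satisfying Assumptions 3.1 and 3.2, equals $C_\star$. One-dimensional states and actions suffice to approach it.*

The proof is in Appendix A.2. It follows that the printed inequality is valid exactly when $C\ge C_\star$.

**Corollary 4.1.1.** *Fix parameters with $\gamma\lambda<1$ and $\gamma L_r>0$. The inequality $|\mathcal R|\le C\varepsilon$ holds for all MDPs and policies with these parameters if and only if*

$$
(1-\gamma)L_\pi(1+L_\pi)\ge(1-\gamma\lambda)\min\{1,\lambda\}.
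$$

*In that case, it follows from Theorem 3.3.*

For instance, the condition holds whenever $\lambda\ge1$ and $L_\pi\ge1$. If $\gamma L_r=0$, the residual and both constants vanish.

## 5 Related Work

The **performance difference lemma** and the first bounds on the residual are due to Kakade & Langford (2002). They were developed by Schulman et al. (2015) and Achiam et al. (2017) using total variation distance, and the cancellation at time zero is already present in these bounds. Our identity (6) is a rearrangement of the standard resolvent identity used by Achiam et al. (2017) and Tang et al. (2020). We claim no novelty for the identity itself, only for its use here and the resulting sharp constant.

In **Lipschitz MDPs**, the regularity of value functions goes back to Hinderer (2005) and Rachelson & Lagoudakis (2010). Step 1 of our proof rederives the latter's estimate. Wasserstein bounds between visitation measures were proved by Pirotta et al. (2015), Saleh et al. (2022) and Metelli (2024). The last two works turn them into performance improvement bounds, and Kallel et al. (2024) build on Saleh et al. (2022). These are the closest earlier results. Our proof removes the comparison of visitation measures on which they rest, and it needs no Lipschitz estimate for the advantage as a function of the state.

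In **imitation learning**, Maran et al. (2023) give a short bound on the difference of two returns by combining Equation (1) with the Lipschitz constant of $Q^\pi$. The first of our two estimates uses the same pointwise bound on the advantage. Applied separately to the two halves of the residual, that bound gives $2L_r\varepsilon/((1-\gamma)(1-\gamma\lambda))$. This lacks the factor $\gamma\min\{1,\lambda\}$ and does not imply the repaired theorem in general. They also use clipped linear dynamics to show that the Lipschitz constant of $Q^\pi$ is tight, and our extremal example has dynamics of the same kind.

## 6 Conclusion and Discussion

The residual bound for Lipschitz MDPs follows from a geometric series and the performance difference lemma applied in both directions. This argument also gives the optimal constant. Although the constant printed by Kallel et al. (2024) must be changed, the conclusion they draw from it stands: the prediction error is at most linear in the distance between the policies. Any uniform improvement of Equation (3) requires further assumptions.

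## A Proofs

### A.1 Proof of the residual bound

**Theorem 3.3 (restated).** *Under Assumptions 3.1 and 3.2, if $\gamma\lambda<1$, then $|\mathcal R|\le C_\star\varepsilon$.*

*Proof.* Put $K\triangleq L_r/(1-\gamma\lambda)$, and let $\pi$ be either of the two policies.

**Step 1: The value functions are Lipschitz.** Any coupling $(X,Y)$ and any Lipschitz function $h$ satisfy $|\mathbb E h(X)-\mathbb E h(Y)|\le\operatorname{Lip}(h)\,(\mathbb E\|X-Y\|^2)^{1/2}$. Taking the infimum over couplings gives

$$
|\langle p(\cdot|s,a)-p(\cdot|s',a'),h\rangle|\le L_p\operatorname{Lip}(h)\,(\|s-s'\|+\|a-a'\|). \tag{4}
$$

Thus $\operatorname{Lip}(P_\pi h)\le\lambda\operatorname{Lip}(h)$, and

$$
\operatorname{Lip}(V^\pi)\le\sum_{t\ge0}(\gamma\lambda)^t\operatorname{Lip}(r_\pi)\le(1+L_\pi)K.
$$

**Step 2: The effect of changing one action.** Define

$$
g_\pi(s)\triangleq Q^\pi(s,\pi_x(s))-Q^\pi(s,\pi_\theta(s)),\qquad\Delta\triangleq r_{\pi_x}-r_{\pi_\theta}.
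$$

Then $g_\pi=\Delta+\gamma(P_{\pi_x}-P_{\pi_\theta})V^\pi$. The reward assumption, and Equation (4) with $h=V^\pi$, give

$$
|\Delta|\le L_r\varepsilon,\qquad|g_\pi-\Delta|\le\gamma\lambda K\varepsilon. \tag{5}
$$

**Step 3: Two readings of the residual.** We have $g_{\pi_\theta}=A^{\pi_\theta}(\cdot,\pi_x(\cdot))$ and $g_{\pi_x}=-A^{\pi_x}(\cdot,\pi_\theta(\cdot))$. By Equation (1), both $\langle d^{\pi_x},g_{\pi_\theta}\rangle$ and $\langle d^{\pi_\theta},g_{\pi_x}\rangle$ equal $J(\pi_x)-J(\pi_\theta)$. Hence

$$
\mathcal R=\langle d^{\pi_x}-d^{\pi_\theta},\,g_{\pi_\theta}\rangle=\langle d^{\pi_\theta},\,g_{\pi_x}-g_{\pi_\theta}\rangle. \tag{6}
$$

In the first expression $\iota$ cancels, leaving a difference of two positive measures, each of mass $\gamma/(1-\gamma)$. Equation (5) gives $|g_{\pi_\theta}|\le(L_r+\gamma\lambda K)\varepsilon=K\varepsilon$. Therefore $|\mathcal R|\le2\gamma K\varepsilon/(1-\gamma)$.

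In the second expression $\Delta$ cancels, and Equation (5) gives $|g_{\pi_x}-g_{\pi_\theta}|\le2\gamma\lambda K\varepsilon$. Therefore $|\mathcal R|\le2\gamma\lambda K\varepsilon/(1-\gamma)$.

The smaller of these two bounds is $C_\star\varepsilon$. ∎

### A.2 Proof of optimality

**Theorem 4.1 (restated).** *For fixed parameters with $\gamma\lambda<1$, the supremum of $|\mathcal R|/\varepsilon$ is $C_\star$, and it is approached in dimension one.*

*Proof.* Theorem 3.3 gives the upper bound. For the lower bound, we may assume $C_\star>0$. We build an MDP in which a single use of $\pi_x$ lowers all later rewards, while every additional use raises them.

**Step 1: The reward.** Let $\sigma_t\triangleq\sum_{j=0}^t\lambda^j$ and $c_t\triangleq\max_{0\le j\le t}\lambda^j$, with $\sigma_{-1}\triangleq0$. Then

$$
\sigma_t-c_t=\min\{1,\lambda\}\,\sigma_{t-1}. \tag{7}
$$

Set $M\triangleq0$ if $\lambda\le1$, and $M\triangleq2\lambda^2/(\lambda-1)^2$ otherwise. Let $\varphi(u)$ be the distance from $u$ to the set $\{M\lambda^t+c_t:t\ge0\}$. This function is 1-Lipschitz, and

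$$
\varphi(M\lambda^t+v)=|v-c_t|\qquad\text{for }0\le v\le\sigma_t. \tag{8}
$$

Indeed, for $\lambda\le1$ the set is $\{1\}$. For $\lambda>1$, its $t$-th point is $(M+1)\lambda^t$, whose distance to every other point is at least

$$
M(\lambda-1)\lambda^{t-1}=\frac{2\lambda^{t+1}}{\lambda-1}\ge2\sigma_t.
$$

Since $|v-c_t|\le\sigma_t$, the $t$-th point is a nearest one.

**Step 2: The MDP.** For an integer $n\ge M+1$, take $\mathcal S=[0,n+1]$, $\mathcal A=[0,\infty)$ and $r(s,a)=L_r\varphi(s+a)$. With $U_0,U_1,\dots$ independent and uniform on $[0,1]$, let

$$
s_0=\frac{M}{1+L_\pi}+\frac{U_0}{n},\qquad s_{t+1}=\min\{n,\,L_p(s_t+a_t)\}+\frac{U_{t+1}}{n}.
$$

Coupling two transitions through the same noise verifies Assumption 3.1. The noise only ensures that transitions have densities, and the argument also works with $U_t=0$. Take $\pi_\theta(s)=L_\pi s$ and $\pi_x(s)=L_\pi s+1$. Then Assumption 3.2 holds and $\varepsilon=1$.

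**Step 3: Expanding the residual.** For $B\subseteq\mathbb N=\{0,1,\dots\}$, play $\pi_x$ at the times in $B$ and $\pi_\theta$ at all other times. Let $\rho_t(B)$ be the expected reward at time $t$. By the definition of the advantage,

$$
\gamma^k\langle\iota P_{\pi_\theta}^k,A^{\pi_\theta}(\cdot,\pi_x(\cdot))\rangle=\sum_{t\ge k}\gamma^t\big(\rho_t(\{k\})-\rho_t(\emptyset)\big).
$$

For fixed $n$, the rewards along these trajectories are bounded, so we may sum over $k$ and exchange the sums. Equation (2) becomes

$$
\mathcal R=\sum_{t\ge0}\gamma^tD_t,\qquad D_t\triangleq\rho_t(\mathbb N)-\rho_t(\emptyset)-\sum_{k=0}^t\big(\rho_t(\{k\})-\rho_t(\emptyset)\big).
$$

**Step 4: Passing to the limit.** Let $u_t\triangleq s_t+a_t=(1+L_\pi)s_t+\mathbf 1_{\{t\in B\}}$. Induction on $t$ gives, for every realization of the noise,

$$
0\le u_t\le(M+2+L_\pi)\sigma_t,\qquad\lim_{n\to\infty}u_t=M\lambda^t+\sum_{k\in B,\ k\le t}\lambda^{t-k}.
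$$

By bounded convergence and Equation (8),

$$
\lim_{n\to\infty}D_t=L_r\Big[(\sigma_t-c_t)-c_t-\sum_{j=0}^t\big((c_t-\lambda^j)-c_t\big)\Big]=2L_r(\sigma_t-c_t).
$$

The bound on $u_t$ also gives $|D_t|=O((t+1)\sigma_t)$, uniformly in $n$. This is summable against $\gamma^t$, because $\gamma\max\{1,\lambda\}<1$. Dominated convergence and Equation (7) now yield

$$
\lim_{n\to\infty}\mathcal R=2L_r\min\{1,\lambda\}\sum_{t\ge1}\gamma^t\sigma_{t-1}=\frac{2\gamma L_r\min\{1,\lambda\}}{(1-\gamma)(1-\gamma\lambda)}=C_\star.\qquad∎
$$
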